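# Estimating Weakly Sparse Factor Models in Stein Loss with Any Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximate factor model with $N$ units and $T$ periods when the number of factors is unrestricted and their strengths range from bounded to pervasive, with no eigenvalue gap. Each row of the loading matrix is assumed to have bounded $\ell_q$-norm for some $q\in[1,2)$. The idiosyncratic covariance matrix has bounded absolute row sums and eigenvalues bounded below. For independent Gaussian observations, we construct a polynomial-time estimator of the precision matrix whose Stein (Kullback–Leibler) loss per unit vanishes whenever $T/\log N\to\infty$. No estimator is uniformly consistent without this condition. For $q=1$, the loss is at most of order $(\log N/T)^{1/4}$ up to a logarithmic factor. Under the bipartite planted clique conjecture, the exponent $1/4$ is the best possible in polynomial time when $T=N^\tau$ with $0<\tau\le1$. The estimator gives cross-sectional predictions that are asymptotically optimal on average over units, and consistent common components when there are $o(N)$ factors. For $q=1$, we also estimate the variance carried by factors whose strength exponent exceeds a given level, up to an arbitrarily small shift of that level.

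**Keywords.** Approximate factor models, Weakly sparse loadings, Many weak factors, Precision matrix, Non-asymptotic error bound, Computational lower bound.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) is the standard description of comovement in large economic and financial panels. A zero-mean vector $\mathbf x_t\in\mathbb R^N$ is generated by

$$\mathbf x_t=\mathbf B\mathbf f_t+\mathbf e_t,\qquad t=1,\dots,T,\tag{1}$$

where $\mathbf B=(b_{ik})$ is a deterministic $N\times r$ matrix. The factors have identity covariance and are uncorrelated with the errors, so that

$$\boldsymbol\Sigma=\mathbb E[\mathbf x_t\mathbf x_t']=\mathbf B\mathbf B'+\boldsymbol\Sigma_e.\tag{2}$$

Uematsu and Yamagata (2019), hereafter UY, argue that most factors are weak because they reach only $N^{\alpha_k}$ of the units. Their theory takes $r$ fixed and the loadings exactly sparse and orthogonal. It also needs separated eigenvalues, $\alpha_r>1/3$, and $T$ of larger order than $N^{1/2}$. They leave open both weakly sparse loadings and estimation of the covariance matrix.

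A fixed $r$ hides one consequence of their view. A factor that reaches $N^{\alpha}$ units leaves room for $N^{1-\alpha}$ others like it. A sparse panel may have a market factor, country factors, industry factors, and so on down to shocks shared by two firms. There can then be more factors than periods, and no gap in the spectrum. Neither the number of factors nor the loadings are identified. The basic question is whether sparsity alone makes such a model estimable.

We show that it does, in polynomial time. Suppose that the rows of $\mathbf B$ and of $\boldsymbol\Sigma_e$ have bounded $\ell_1$-norms, that $\boldsymbol\Sigma_e\succeq\mathbf I$, and that the observations are independent and Gaussian. Our estimator $\widehat{\boldsymbol\Omega}$ of $\boldsymbol\Sigma^{-1}$ satisfies

$$\frac1N\,\mathbb E\,\mathrm{KL}\Big(\mathcal N(\mathbf 0,\boldsymbol\Sigma)\,\Big\|\,\mathcal N(\mathbf 0,\widehat{\boldsymbol\Omega}^{-1})\Big)\lesssim\Big(\frac{\log N}{T}\Big)^{1/4}\log^2\frac{T}{\log N}\tag{3}$$

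once $T/\log N$ exceeds a constant. The bound is uniform over the number of factors, their strengths and their overlaps. Consistency extends to $\ell_q$ rows with $q<2$, and to the dependent and non-Gaussian cases of Remark 1.

Two observations lead to (3). First, in Stein loss per unit, every such $\boldsymbol\Sigma$ is close to a covariance matrix with small absolute row sums. This holds even if some factors are pervasive, and the approximation is obtained by lowering the variances of the stronger factors. Second, the Gaussian likelihood is not convex in the covariance matrix, but its expected gradient still points toward any good approximation. We clip this gradient in a way that preserves the property, and then apply an online linear optimization method.

Earlier guarantees cover the two ends of this class. Weak factor theory has been extended to smaller exponents by Bai and Ng (2023) and Fan et al. (2024), and to non-orthogonal sparse loadings by Wei and Zhang (2024). Factor-based covariance estimators include those of Fan et al. (2013) and Dai et al. (2024). These works need $r<T$ and a gap between the common and idiosyncratic eigenvalues. Bing et al. (2020) allow $r>T$, but require pure variables for every factor. Chudik et al. (2011) allow infinitely many weak factors as a nuisance. At the other end, guarantees for thresholding (Bickel and Levina, 2008; Cai and Zhou, 2012) need $\boldsymbol\Sigma$ itself to be sparse, whereas its row sums here may be of order $N$. Proposition 1 shows that sparsity of $\boldsymbol\Sigma^{-1}$ cannot deliver (3) either.

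Several ingredients are borrowed. Imposing an $\ell_1$ restriction on the covariance matrix in the likelihood follows Lam and Fan (2009) and Bien and Tibshirani (2011). Using a gradient that points toward the truth to solve a nonconvex problem follows Kakade et al. (2011) and Klivans and Meka (2017). Giving up identification to gain tractability has a precedent in dictionary learning (Bhaskara and Tai, 2019). To our knowledge, Lemma 1, Theorem 1 and the guarantee (3) are new.

Section 2 describes the models and the loss, and Section 3 defines the estimator. Section 4 gives the upper and lower bounds and treats the strength exponents. Section 5 concludes. Appendices A and B contain the proofs.

### 1.1 Notational remarks

For a matrix, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\|\cdot\|_{\mathrm{row}}$ is the largest absolute row sum. The norms $\|\cdot\|_1$, $\|\cdot\|_{(p)}$ and $\|\cdot\|_{\max}$ are entrywise. For symmetric matrices, $\|\cdot\|_2\le\|\cdot\|_{\mathrm{row}}$. We write $\langle\mathbf A,\mathbf C\rangle=\operatorname{tr}\mathbf A'\mathbf C$ and $\|\mathbf v\|_{\mathbf V}^2=\mathbf v'\mathbf V\mathbf v$, and $\mathbf b_k$ is the $k$th column of $\mathbf B$. A variable $X$ is $\mathrm{subG}(L)$ if $\mathbb Ee^{zX}\le e^{Lz^2/2}$ for all $z$. Constants hidden in $\lesssim$ depend only on the bound $L\ge2$ of Section 4.

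## 2 Weak Factor Models

Following the weak sparsity suggested by UY, we measure the strength of factor $k$ by $\|\mathbf b_k\|_1=N^{\alpha_k}$. We restrict neither these numbers nor $r$, and bound only the rows of $\mathbf B$. The rows have bounded $\ell_1$-norm in each of the following cases.

- The number $r$ is fixed and the loadings are bounded, with any exponents and any rotation.
- Each unit has bounded loadings on a bounded number of factors, with any pattern of nested or crossed groups.
- Shocks travel through a network, so that $\mathbf B=(\mathbf I-\mathbf W)^{-1}$ with $\|\mathbf W\|_{\mathrm{row}}$ bounded away from one. Here $r=N$, and dominant units generate strong factors.

In this generality the identified object is $\boldsymbol\Sigma$. We evaluate a positive definite estimate $\boldsymbol\Omega$ of its inverse by

$$\mathcal L(\boldsymbol\Omega)=\frac1N\{\operatorname{tr}\boldsymbol\Omega\boldsymbol\Sigma-\log\det\boldsymbol\Omega\boldsymbol\Sigma-N\},\qquad\mathcal R(\boldsymbol\Omega)=\frac1N\|(\boldsymbol\Omega-\boldsymbol\Sigma^{-1})\boldsymbol\Sigma^{1/2}\|_{\mathrm F}^2.$$

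The Stein loss $\mathcal L$ is twice the Kullback–Leibler divergence per unit. The loss $\mathcal R$ is the average variance of the difference between the estimated and optimal hedge portfolios, which are the rows of $\boldsymbol\Omega$ and $\boldsymbol\Sigma^{-1}$. When $\boldsymbol\Sigma\succeq\mathbf I$, it dominates $N^{-1}\|\boldsymbol\Omega-\boldsymbol\Sigma^{-1}\|_{\mathrm F}^2$. For a positive definite $\mathbf V$, we also use the symmetrized loss

$$\mathcal J(\mathbf V)=N^{-1}\{\operatorname{tr}\mathbf V^{-1}\boldsymbol\Sigma+\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf V\}-2.$$

All three are averages over units. They measure the joint effect of the weak factors and are insensitive to any single one.

## 3 Estimation

### 3.1 Review of the constrained likelihood

Let $m=(T/\log N)^{1/4}$ and

$$\mathcal Z=\{\mathbf Z=\mathbf Z':\ \mathbf Z\succeq\mathbf I,\ \|\mathbf Z\|_1\le Nm\}.$$

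It is natural to minimize $\sum_t(\log\det\mathbf Z+\mathbf x_t'\mathbf Z^{-1}\mathbf x_t)$ over $\mathcal Z$. This problem is not convex, and the local convexity result of Zwiernik et al. (2017) needs $T$ to exceed $N$.

There is a second difficulty. The gradient of the $t$th term is $\mathbf Z^{-1}-\mathbf Z^{-1}\mathbf x_t\mathbf x_t'\mathbf Z^{-1}$. Inversion does not preserve sparsity, so the entries of $\mathbf Z^{-1}\mathbf x_t$ can be very large.

### 3.2 Sequential clipped likelihood estimation

Set

$$\kappa=(8L\log m)^{1/2},\qquad\eta=\frac{\kappa^2(T\log N)^{1/2}}{Nm},\qquad p=\frac{2\log N}{2\log N-1}.$$

For $t=1,\dots,T$, compute

$$\mathbf Z_t=\underset{\mathbf Z\in\mathcal Z}{\arg\min}\Big\{\sum_{j<t}\langle\mathbf G_j,\mathbf Z\rangle+\frac\eta2\|\mathbf Z\|_{(p)}^2\Big\},\tag{4}$$

$$\mathbf y_t=\underset{\|\mathbf y\|_{\max}\le\kappa}{\arg\min}\{\mathbf y'\mathbf Z_t\mathbf y-2\mathbf x_t'\mathbf y\},\qquad\mathbf G_t=\mathbf J_t-\mathbf y_t\mathbf y_t'.\tag{5}$$

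To define $\mathbf J_t$, let $U=\{i:|y_{ti}|<\kappa\}$. On the block $U\times U$, $\mathbf J_t$ is the inverse of the corresponding submatrix of $\mathbf Z_t$, and elsewhere it is zero. The estimator is

$$\widehat{\boldsymbol\Omega}=\frac1T\sum_{t=1}^T\mathbf J_t+\frac1m\mathbf I.\tag{6}$$

If the constraint in (5) does not bind, $\mathbf G_t$ is the likelihood gradient. If it binds, both terms of the gradient are changed so that $\mathbf J_t$ remains the Jacobian of $\mathbf y_t$.

Problems (4) and (5) are convex and can be solved in polynomial time. As usual, we ignore the rounding of real numbers. In (4), any feasible point within $\ell_1$-distance $1/m$ of the minimizer suffices, since this adds at most $(1+\kappa^2)T/m$ to the bound of Lemma 3.

## 4 Theory

Throughout, $L\ge2$ is a known constant, $N\ge3$, and, except in Theorem 3, $m\ge2L$.

**Assumption 1** (Factor loadings)**.** For some $q\in[1,2)$, $\max_i\sum_k|b_{ik}|^q\le L$.

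**Assumption 2** (Idiosyncratic errors)**.** $\boldsymbol\Sigma_e\succeq\mathbf I$ and $\|\boldsymbol\Sigma_e\|_{\mathrm{row}}\le L$.

**Assumption 3** (Sampling)**.** For each $t$, $\mathbb E[\mathbf x_t\mathbf x_t']=\boldsymbol\Sigma$. Conditionally on $\mathbf x_1,\dots,\mathbf x_{t-1}$, the vector $\mathbf x_t$ has a density, and there is a random vector $\mathbf s_t$ such that:

(i) $\mathbb E[\mathbf g(\mathbf x_t)\mathbf s_t']=\mathbb E[\nabla\mathbf g(\mathbf x_t)]$ for every Lipschitz $\mathbf g:\mathbb R^N\to\mathbb R^N$;

(ii) $\mathbb E[\mathbf s_t\mathbf s_t']\preceq(1+\rho)\boldsymbol\Sigma^{-1}$ for a constant $\rho\in[0,1]$;

(iii) every coordinate of $\mathbf s_t$ is $\mathrm{subG}(L)$.

Assumptions 1 and 2 imply

$$\boldsymbol\Sigma\succeq\mathbf I,\qquad\max_i\Sigma_{ii}\le2L^2.\tag{7}$$

The excluded value $q=2$ would only bound the variances and would impose no sparsity. In Assumption 3, $\mathbf s_t$ plays the role of the score in the identity of Stein (1981), and $\rho$ measures the departure from independent Gaussian sampling.

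**Remark 1.** Given (7), Assumption 3 holds in the following cases.

(a) For independent Gaussian data, take $\mathbf s_t=\boldsymbol\Sigma^{-1}\mathbf x_t$ and $\rho=0$.

(b) Let $\boldsymbol\Sigma_e\succeq\mathbf I$, $\mathbf f_t=\sum_\ell\boldsymbol\Psi_\ell\boldsymbol\zeta_{t-\ell}$ and $\mathbf e_t=\sum_\ell\boldsymbol\Phi_\ell\boldsymbol\varepsilon_{t-\ell}$, with independent standard Gaussian innovations. Keep every $h$th observation, where $c_h=\sum_{\ell\ge h}(\|\boldsymbol\Psi_\ell\|_2^2+\|\boldsymbol\Phi_\ell\|_2^2)\le1/2$. The conditional covariance is at least $(1-c_h)\boldsymbol\Sigma$, so the conditional score works with $\rho=2c_h$.

(c) Let $\mathbf x_t=\mathbf A\boldsymbol\zeta_t$ with $\mathbf A\mathbf A'=\boldsymbol\Sigma$. Suppose the shocks are i.i.d. and standardized, with a fixed positive $C^1$ density $e^{-w}$ for which $w'(\zeta)$ is $\mathrm{subG}(L)$. Integration by parts shows that $\mathbf s_t=\boldsymbol\Sigma^{-1}\mathbf Aw'(\boldsymbol\zeta_t)$ satisfies (i) and (iii), and (ii) with $1+\rho$ equal to the Fisher information of a shock. Now replace the data by normalized sums over blocks of $h$ periods. The new shock scores are conditional expectations of normalized sums of the old ones, so they remain $\mathrm{subG}(L)$. Their Fisher information tends to one as $h\to\infty$ (Johnson and Barron, 2004), so $\rho\to0$.

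In (b) and (c), $T$ is replaced by $\lfloor T/h\rfloor$.

The following lemma takes the place of convexity.

**Lemma 1.** *Suppose that (7) and Assumption 3 hold. For every positive definite $\mathbf V$ and every $t$,*

$$\mathbb E\|\mathbf y_t-\mathbf V^{-1}\mathbf x_t\|_{\mathbf V}^2\le2\,\mathbb E\langle\mathbf G_t,\mathbf Z_t-\mathbf V\rangle+2N\{\mathcal J(\mathbf V)+\rho\}+CN\kappa/m,$$

*where $C$ depends only on $L$.*

### 4.1 Sparse approximation of weak factor models

**Theorem 1.** *Under Assumptions 1 and 2, there is a matrix $\mathbf V\succeq\mathbf I$ with*

$$\|\mathbf V\|_{\mathrm{row}}\le m,\qquad\mathcal J(\mathbf V)\le4L^2m^{-(2-q)/q}.$$

For example, $\boldsymbol\Sigma=\mathbf I+\mathbf 1\mathbf 1'$ has row sums $N+1$. Yet $\mathbf I+(m/2N)\mathbf 1\mathbf 1'$ approximates it with loss $O(1/m)$ when $m\le N$.

### 4.2 Non-asymptotic error bound

**Theorem 2.** *Suppose that (7) and Assumption 3 hold. For every $\mathbf V\succeq\mathbf I$ with $\|\mathbf V\|_{\mathrm{row}}\le m$,*

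$$\mathbb E\,\mathcal R(\widehat{\boldsymbol\Omega})+\frac{\mathbb E\,\mathcal L(\widehat{\boldsymbol\Omega})}{\log m}\lesssim\mathcal J(\mathbf V)+\frac{\log m}{m}+\rho.$$

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, and let $\epsilon=m^{-(2-q)/q}+(\log m)/m+\rho$. For any number of factors,*

$$\mathbb E\,\mathcal R(\widehat{\boldsymbol\Omega})\lesssim\epsilon,\qquad\mathbb E\,\mathcal L(\widehat{\boldsymbol\Omega})\lesssim\epsilon\log m.$$

Taking $q=1$ and $\rho=0$ gives (3). Both losses also vanish in cases (b) and (c) of Remark 1 whenever $T/\log N\to\infty$, provided in (b) that $c_h\to0$ uniformly in $N$. It suffices to choose $h$ so that $m$ diverges slowly enough for $\rho\log m\to0$.

Next, let $\mathbf x=\mathbf B\mathbf f+\mathbf e$ be a new observation, independent of the sample. Let $x_i^*$ be the best linear predictor of $x_i$ from the other coordinates, and define

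$$\hat x_i=-\sum_{j\ne i}\widehat\Omega_{ij}x_j\Big/\max\{\widehat\Omega_{ii},1/(2L^2)\}.$$

**Corollary 2.** *Under Assumptions 1–3, for every $\vartheta\ge1$,*

$$\frac1N\sum_i\mathbb E(\hat x_i-x_i^*)^2\lesssim\epsilon,\qquad\frac1N\mathbb E\big\|(\mathbf I+\vartheta\widehat{\boldsymbol\Omega})^{-1}\mathbf x-\mathbf B\mathbf f\big\|_2^2\lesssim\vartheta^2\epsilon+\frac{\vartheta r}{N}+\frac1{\vartheta^2}.$$

If $\epsilon\to0$ and $r=o(N)$, a slowly diverging $\vartheta$ therefore recovers the common component. This includes models with far more factors than periods.

### 4.3 Lower bounds

Let $\mathcal P$ be the class of i.i.d. Gaussian models satisfying Assumptions 1 and 2 with $q=1$. The first result shows that $T/\log N\to\infty$ is necessary.

**Theorem 3.** *For all large $N$, every estimator $\widetilde{\boldsymbol\Omega}$ satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal L(\widetilde{\boldsymbol\Omega})\gtrsim\min\{1,\log N/T\}.$$

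The second result is conditional on the balanced case of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Conjecture BPC.** Fix $\beta\in(0,1/2)$ and let $K=\lfloor T^{1/2-\beta}\rfloor$. Under the null, a $T\times T$ matrix consists of independent fair bits. Under the alternative, a uniformly chosen $K\times K$ submatrix is set to one. No randomized polynomial-time test has both error probabilities tending to zero.

**Theorem 4.** *Assume Conjecture BPC. Let $T=\lfloor N^\tau\rfloor$ with $0<\tau\le1$, and let $\gamma>0$. No randomized polynomial-time estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal L(\widetilde{\boldsymbol\Omega})\le T^{-1/4-\gamma}$ for all large $N$.*

The third result shows that the precision matrices in this class need not be close to weakly sparse ones.

**Proposition 1.** *Fix $\varepsilon>0$. For infinitely many $N$, there is a model with $\boldsymbol\Sigma_e=\mathbf I$ and at most three nonzero loadings per unit, all in $[-1,1]$, with the following property. Every positive definite $\boldsymbol\Omega$ with $\|\boldsymbol\Omega\|_1\le N^{3/2-\varepsilon}$ has $\mathcal L(\boldsymbol\Omega)\gtrsim(\log N)^{-6}$.*

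**Remark 2.** The graphical lasso (Friedman et al., 2008) minimizes $\operatorname{tr}\mathbf S\boldsymbol\Omega-\log\det\boldsymbol\Omega+\lambda\|\boldsymbol\Omega\|_1$, where $\mathbf S$ is the sample covariance matrix. Optimality under rescaling gives $\|\boldsymbol\Omega\|_1\le N/\lambda$. Take $T=N^\tau$ with $\tau<1$ and any $\lambda\ge T^{-1/2}$. In the Gaussian model of Proposition 1, its loss is then at least of order $(\log N)^{-6}$. The loss of (6) decays like a power of $N$.

### 4.4 The distribution of the strength exponents

The estimator (6) need not recover the large eigenvalues of $\boldsymbol\Sigma$, so the exponents require a separate statistic. The individual $\alpha_k$ depend on the rotation. Consider instead

$$H(a)=\frac1N\sum_k\|\mathbf b_k\|_2^2\,1\{\alpha_k>a\},\qquad\Lambda(a)=\frac1N\sum_j\lambda_j(\boldsymbol\Sigma)\,1\{\lambda_j(\boldsymbol\Sigma)>N^a\}.$$

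With $\mathbf X=(\mathbf x_1,\dots,\mathbf x_T)'$, define

$$\widehat H(a)=\min_{\mathbf R,\,\mathbf A=\mathbf A'}\Big\{\frac{\|\mathbf X-\mathbf R\|_{\mathrm F}^2}{NT}:\ \frac{\mathbf R'\mathbf R}{T}\preceq N^a\mathbf I+\mathbf A,\ \|\mathbf A\|_{\max}\le\frac{C_0}{m^2}\Big\}.$$

This semidefinite program is a dual form of the relaxation of Bach et al. (2008).

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold with $q=1$, that $(\mathbf f_t,\mathbf e_t)$ is i.i.d. Gaussian, and that $C_0$ is a sufficiently large constant depending on $L$. Fix $0<\varepsilon<a$. With probability $1-O(1/N)$, both $\widehat H(a)$ and $\Lambda(a)$ lie in*

$$[\,H(a+\varepsilon)-\Delta,\ H(a-\varepsilon)+\Delta\,],\qquad\text{where }\Delta\lesssim m^{-1}+N^{-\varepsilon/2}.$$

Thus the variance-weighted distribution of the exponents is asymptotically the same for all rotations whose rows have bounded $\ell_1$-norm. It agrees with the distribution of the divergence rates of the eigenvalues, and it is estimable when $T/\log N\to\infty$.

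## 5 Conclusion

A Gaussian factor model with weakly sparse rows of loadings, and a well-conditioned weakly sparse error covariance, can be estimated in Stein loss per unit as soon as $T/\log N\to\infty$. This takes polynomial time and requires no restriction on the number or the strengths of the factors. For $\ell_1$ rows and $T=N^\tau\le N$, the exponent of the rate is optimal in polynomial time under Conjecture BPC.

The results have limits. They concern averages over units and do not recover individual factors, which UY do under their stronger conditions on the loadings. Assumptions 2 and 3 are not implied by those of UY. We have not determined the minimax rate without computational constraints, or the best rate for $q>1$, and we report no numerical experiments.

## References

Bach, F., J. Mairal, and J. Ponce (2008). Convex sparse matrix factorizations. *arXiv:0812.1869*.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*.

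Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bhaskara, A. and W. M. Tai (2019). Approximate guarantees for dictionary learning. *COLT*.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics 36*.

Bien, J. and R. Tibshirani (2011). Sparse estimation of a covariance matrix. *Biometrika 98*.

Bing, X., F. Bunea, Y. Ning, and M. Wegkamp (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Annals of Statistics 48*.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *arXiv:2005.08099*.

Brennan, M., G. Bresler, and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Cai, T. T. and H. H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics 40*.

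Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*.

Chudik, A., M. H. Pesaran, and E. Tosetti (2011). Weak and strong cross-section dependence and estimation of large panels. *Econometrics Journal 14*.

Dai, R., Y. Uematsu, and Y. Matsuda (2024). Estimation of large covariance matrices with mixed factor structures. *Econometrics Journal 27*.

Duchi, J. C. and M. J. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. *arXiv:1311.2669*.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society Series B 75*.

Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? *arXiv:2407.03616*.

Friedman, J., T. Hastie, and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics 9*.

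Johnson, O. and A. Barron (2004). Fisher information inequalities and the central limit theorem. *Probability Theory and Related Fields 129*.

Kakade, S., A. Kalai, V. Kanade, and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Klivans, A. and R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.

Lam, C. and J. Fan (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Annals of Statistics 37*.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics 43*.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning 4*.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics 9*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*.

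Uematsu, Y. and T. Yamagata (2019). Estimation of weak factor models. *ISER Discussion Paper 1053*, Osaka University.

Wei, J. and Y. Zhang (2024). Can principal component analysis preserve the sparsity in factor loadings? *arXiv:2305.05934*.

Zwiernik, P., C. Uhler, and D. Richards (2017). Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society Series B 79*.

# Appendix

## A Proofs of the Main Results

**Proof of Lemma 1.** Drop the index $t$, and let $\mathbb E_*$ denote expectation given the past, under which $\mathbf Z$ is fixed. Put $\mathbf v=\mathbf V^{-1}\mathbf x$ and $\mathbf u=\mathbf x-\mathbf Z\mathbf y$. Lemma 2 and Assumption 3(i) give

$$\mathbb E_*\mathbf J=\mathbb E_*[\mathbf y\mathbf s'],\qquad\mathbb E_*[\mathbf x\mathbf s']=\mathbf I.\tag{A.1}$$

Since $(\mathbf Z-\mathbf V)\mathbf y=\mathbf V(\mathbf v-\mathbf y)-\mathbf u$, it follows that

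$$\begin{aligned}\mathbb E_*\langle\mathbf G,\mathbf Z-\mathbf V\rangle&=\mathbb E_*[(\mathbf s-\mathbf y)'(\mathbf Z-\mathbf V)\mathbf y]\\&=\mathbb E_*[(\mathbf s-\mathbf y)'\mathbf V(\mathbf v-\mathbf y)]+\mathbb E_*[(\mathbf y-\mathbf s)'\mathbf u].\end{aligned}\tag{A.2}$$

For the first term,

$$(\mathbf s-\mathbf y)'\mathbf V(\mathbf v-\mathbf y)\ge\tfrac12\|\mathbf v-\mathbf y\|_{\mathbf V}^2-\tfrac12\|\mathbf s-\mathbf v\|_{\mathbf V}^2.$$

By (A.1), Assumption 3(ii) and $\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf V\le N\{\mathcal J(\mathbf V)+2\}$,

$$\mathbb E\|\mathbf s-\mathbf v\|_{\mathbf V}^2\le(1+\rho)\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf V-2N+\operatorname{tr}\mathbf V^{-1}\boldsymbol\Sigma\le2N\{\mathcal J(\mathbf V)+\rho\}.$$

For the second term, Lemma 2 gives $y_iu_i=\kappa|u_i|$, and therefore

$$(\mathbf y-\mathbf s)'\mathbf u\ge-\sum_i|u_i|(|s_i|-\kappa)_+.$$

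Integrating the sub-Gaussian tail yields $\mathbb E_*(|s_i|-\kappa)_+^2\le4Le^{-\kappa^2/(2L)}=4Lm^{-4}$. Also $|u_i|\le|x_i|+\kappa\sum_j|Z_{ij}|$. The conditional Cauchy–Schwarz inequality, (7) and $\|\mathbf Z\|_1\le Nm$ then give

$$\mathbb E\sum_i|u_i|(|s_i|-\kappa)_+\le2L^{1/2}m^{-2}(\sqrt2LN+\kappa Nm)\lesssim N\kappa/m.$$

Taking expectations in (A.2) and inserting these bounds proves the lemma. □

**Proof of Theorem 1.** Let $\delta=m^{-1/q}$, and form $\widetilde{\mathbf B}$ by setting to zero the entries of $\mathbf B$ with $|b_{ik}|\le\delta$. Assumption 1 gives

$$\|\widetilde{\mathbf B}\|_{\mathrm{row}}\le\widetilde L:=L\delta^{1-q},\qquad\|\mathbf B-\widetilde{\mathbf B}\|_{\mathrm F}^2\le NL\delta^{2-q}.$$

Define

$$\theta_k=\min\{1,\ m/(2\widetilde L\|\tilde{\mathbf b}_k\|_1)\},\qquad\mathbf V=\boldsymbol\Sigma_e+\sum_k\theta_k\tilde{\mathbf b}_k\tilde{\mathbf b}_k',$$

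with $\theta_k=1$ for a zero column. Then $\mathbf V\succeq\mathbf I$, and its $i$th absolute row sum is at most

$$L+\sum_k|\tilde b_{ik}|\,\theta_k\|\tilde{\mathbf b}_k\|_1\le L+m/2\le m.$$

Consider two Gaussian laws for a pair $(\mathbf f,\mathbf x)$. Under the first, $\mathbf f\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf x\mid\mathbf f\sim\mathcal N(\mathbf B\mathbf f,\boldsymbol\Sigma_e)$. Under the second, $\mathbf f\sim\mathcal N(\mathbf 0,\operatorname{diag}(\theta_k))$ and $\mathbf x\mid\mathbf f\sim\mathcal N(\widetilde{\mathbf B}\mathbf f,\boldsymbol\Sigma_e)$.

The two Kullback–Leibler divergences between the marginal laws of $\mathbf x$ sum to $N\mathcal J(\mathbf V)/2$. Each is bounded by the corresponding divergence between the joint laws. The chain rule and $\boldsymbol\Sigma_e\succeq\mathbf I$ therefore give

$$N\mathcal J(\mathbf V)\le\sum_k(\theta_k+\theta_k^{-1}-2)+2\|\mathbf B-\widetilde{\mathbf B}\|_{\mathrm F}^2.$$

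The $k$th summand is at most $2\widetilde L\|\tilde{\mathbf b}_k\|_1/m$. Hence the sum is at most $2N\widetilde L^2/m=2NL^2\delta^{2-q}$, and the result follows. □

**Proof of Theorem 2.** Since $\mathbf V\in\mathcal Z$, Lemmas 1 and 3 give

$$\frac1T\sum_t\mathbb E\|\mathbf y_t-\mathbf V^{-1}\mathbf x_t\|_{\mathbf V}^2\lesssim N\epsilon_0,\qquad\epsilon_0:=\mathcal J(\mathbf V)+\frac{\log m}m+\rho.\tag{A.3}$$

Define the Euclidean norm $|\mathbf A|_*=\|\mathbf V^{1/2}\mathbf A\boldsymbol\Sigma^{1/2}\|_{\mathrm F}$. Let $\bar{\mathbf J}_t=\mathbb E_*\mathbf J_t$ and $\mathbf w_t=\mathbf V^{1/2}(\mathbf y_t-\mathbf V^{-1}\mathbf x_t)$. By (A.1),

$$\mathbf V^{1/2}(\bar{\mathbf J}_t-\mathbf V^{-1})\boldsymbol\Sigma^{1/2}=\mathbb E_*[\mathbf w_t(\boldsymbol\Sigma^{1/2}\mathbf s_t)'].$$

The conditional second moment matrix of $\boldsymbol\Sigma^{1/2}\mathbf s_t$ is at most $2\mathbf I$. By Cauchy–Schwarz, row $i$ of the right-hand side has squared length at most $2\mathbb E_*w_{ti}^2$. Thus

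$$|\bar{\mathbf J}_t-\mathbf V^{-1}|_*^2\le2\,\mathbb E_*\|\mathbf y_t-\mathbf V^{-1}\mathbf x_t\|_{\mathbf V}^2.\tag{A.4}$$

Now decompose

$$\widehat{\boldsymbol\Omega}-\boldsymbol\Sigma^{-1}=\frac1T\sum_t(\bar{\mathbf J}_t-\mathbf V^{-1})+(\mathbf V^{-1}-\boldsymbol\Sigma^{-1})+\frac1T\sum_t(\mathbf J_t-\bar{\mathbf J}_t)+\frac1m\mathbf I.$$

We bound the expected squared norm of each term.

1. For the first, convexity, (A.3) and (A.4) give $O(N\epsilon_0)$.
2. For the second, $|\mathbf V^{-1}-\boldsymbol\Sigma^{-1}|_*^2=N\mathcal J(\mathbf V)$.
3. The third is an average of martingale differences. Since $\|\mathbf J_t\|_2\le1$, we have $|\mathbf J_t|_*^2\le\|\mathbf V\|_2\operatorname{tr}\boldsymbol\Sigma\lesssim Nm$. This term contributes $O(Nm/T)$, which is $O(N/m)$.
4. The same bound shows that the fourth contributes $O(N/m)$.

Hence $\mathbb E|\widehat{\boldsymbol\Omega}-\boldsymbol\Sigma^{-1}|_*^2\lesssim N\epsilon_0$. The bound on $\mathcal R$ follows from $\mathbf V\succeq\mathbf I$. The bound on $\mathcal L$ follows from Lemma 4(b), because $\widehat{\boldsymbol\Omega}\succeq\mathbf I/m$. □

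**Proof of Corollary 2.** Write $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ and $\mathbf A=\widehat{\boldsymbol\Omega}-\boldsymbol\Omega$, and condition on the sample.

We have $x_i^*=-h_i/\Omega_{ii}$, where $h_i=(\boldsymbol\Omega\mathbf x)_i-\Omega_{ii}x_i$. By (7), $1/(2L^2)\le\Omega_{ii}\le1$ and $\mathbb Eh_i^2\lesssim1$. Therefore

$$|\hat x_i-x_i^*|\lesssim|(\mathbf A\mathbf x)_i|+|A_{ii}|(|x_i|+|h_i|).$$

The expected sum of squares is $O(\|\mathbf A\boldsymbol\Sigma^{1/2}\|_{\mathrm F}^2+\|\mathbf A\|_{\mathrm F}^2)=O(N\mathcal R(\widehat{\boldsymbol\Omega}))$.

For the second claim, let $\mathbf M=(\mathbf I+\vartheta\boldsymbol\Omega)^{-1}$. Then

$$(\mathbf I+\vartheta\widehat{\boldsymbol\Omega})^{-1}\mathbf x-\mathbf B\mathbf f=-\vartheta(\mathbf I+\vartheta\widehat{\boldsymbol\Omega})^{-1}\mathbf A\mathbf M\mathbf x-(\mathbf I-\mathbf M)\mathbf B\mathbf f+\mathbf M\mathbf e.$$

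Since $\mathbf M\boldsymbol\Sigma\mathbf M\preceq\boldsymbol\Sigma$, the first term has mean square at most $\vartheta^2N\mathcal R(\widehat{\boldsymbol\Omega})$. The covariance of the second has rank at most $r$ and is bounded by $\vartheta^2\boldsymbol\Sigma(\boldsymbol\Sigma+\vartheta\mathbf I)^{-2}\preceq(\vartheta/4)\mathbf I$. At most $r$ eigenvalues of $\boldsymbol\Sigma$ exceed $L$, so the third has mean square at most $L(r+NL^2/\vartheta^2)$. Corollary 1 now gives both claims. □

**Proof of Theorem 3.** Let $n=\lfloor N/2\rfloor$ and $a^2=\min\{1,\log N/(16T)\}$. Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$. Take $\boldsymbol\Sigma_e=\mathbf I$, and let factor $k$ have loading $a^{1/2}$ on units $k$ and $n+\pi(k)$.

The resulting $\boldsymbol\Sigma_\pi$ belongs to $\mathcal P$ and has spectrum in $[1,3]$. With $d$ the Hamming distance, $\|\boldsymbol\Sigma_\pi-\boldsymbol\Sigma_{\pi'}\|_{\mathrm F}^2=4a^2d(\pi,\pi')$.

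Comparison with the independent Gaussian law having the same variances bounds the mutual information between $\pi$ and the sample:

$$I\le-\tfrac{Tn}2\log\{1-a^2/(1+a)^2\}\le Tna^2\le(n\log N)/16.$$

A Hamming ball of radius $n/2$ has prior mass at most $p_0=1/\lceil n/2\rceil!$, and $\log(1/p_0)\ge(n\log N)/4$ for large $N$. Fano's inequality (Duchi and Wainwright, 2013) then gives, for any $\hat\pi$,

$$\mathbb P\{d(\hat\pi,\pi)>n/2\}\ge1-\frac{I+\log2}{\log(1/p_0)}\ge\frac12.$$

Form $\widetilde{\boldsymbol\Sigma}$ from $\widetilde{\boldsymbol\Omega}$ as in Lemma 4(c), and let $\boldsymbol\Sigma_{\hat\pi}$ be nearest to it in Frobenius norm. Then $a^2d(\hat\pi,\pi)\le\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma_\pi\|_{\mathrm F}^2\le18N\mathcal L(\widetilde{\boldsymbol\Omega})$. Hence the average risk is at least of order $a^2$. □

**Proof of Theorem 4.** Reductions of this type originate with Berthet and Rigollet (2013). Step 1 uses devices of Ma and Wu (2015) and Brennan et al. (2018).

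Suppose that such an estimator exists. We may assume $\gamma<1/4$. Put

$$\beta=\gamma/10,\quad\mu=1/\log N,\quad a=\mu\{K/(8T)\}^{1/2},\quad\theta=Ka^2,$$

so that $a\asymp T^{-1/4-\beta/2}/\log N$ and $\theta\asymp T^{-2\beta}/\log^2N$.

*Step 1: from bits to one weak factor.* Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each 1 by a draw from $\phi_\mu$. Replace each 0 by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, using rejection sampling.

The function $2\phi_0-\phi_\mu$ is negative only beyond $(\log2)/\mu$, so its negative part has mass $e^{-c\log^2N}$ at most, for some $c>0$. Up to $o(1)$ in total variation, the matrix is therefore standard Gaussian, plus $\mu$ on the planted block under the alternative.

Append $N-T$ standard Gaussian columns, then permute the columns and flip their signs at random. Multiply on the left by a uniformly distributed orthogonal matrix. Next, multiply by $\varrho=\min\{1,\chi/(2\sqrt T)\}$, where $\chi^2$ is an independent chi-square variable with $T$ degrees of freedom, and add independent $\mathcal N(0,1-\varrho^2)$ noise. Call the result $\mathbf Y$. Finally, let $\mathbf Y^\pm=(\mathbf Y\pm\mathbf E)/\sqrt2$ with $\mathbf E$ standard Gaussian.

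Since $\mathbb P(\chi>2\sqrt T)\to0$, we have, up to $o(1)$ in total variation,

$$\mathbf Y^\pm=\mathbf E^\pm\ \text{ under the null},\qquad\mathbf Y^\pm=\mathbf g_1\mathbf b_1'+\mathbf E^\pm\ \text{ under the alternative}.$$

Here $\mathbf E^+$, $\mathbf E^-$ and $\mathbf g_1$ are standard Gaussian, and $\mathbf b_1$ has $K$ entries $\pm a$ with uniform positions and signs. All four are independent.

*Step 2: the test.* Let $r=\lfloor N/(2aK)\rfloor$ and $d=rK/N$, so that $1/(4a)\le d\le1/(2a)$. Simulate independent pairs $(\mathbf g_k,\mathbf b_k)$, $2\le k\le r$, with the law just described. Apply the estimator to

$$\mathbf X=\mathbf Y^++\sum_{k\ge2}\mathbf g_k\mathbf b_k',$$

and form $\widetilde{\boldsymbol\Sigma}$ as in Lemma 4(c). Let $\mathbf w_i$ be column $i$ of $\widetilde{\boldsymbol\Sigma}-\sum_{k\ge2}\mathbf b_k\mathbf b_k'$, with its $i$th entry set to zero. With $\mathbf y_i^-$ the $i$th column of $\mathbf Y^-$, define

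$$S_i=\frac{(\mathbf y_i^-)'\mathbf Y^-\mathbf w_i}{\sqrt T\|\mathbf w_i\|_2},$$

and $S_i=0$ if $\mathbf w_i=\mathbf 0$. Reject the null when $\max_i|S_i|>\log N$.

Under the null, $\sqrt TS_i$ is an inner product of two independent standard Gaussian vectors. By Bernstein's inequality and a union bound, the rejection probability tends to zero.

*Step 3: power.* Under the alternative, given the loadings, the rows of $\mathbf X$ are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf I+\mathbf B\mathbf B'$. The following three events hold with probability tending to one.

- Every unit lies in at most $2d$ supports, by the Chernoff bound. The model is then in $\mathcal P$.
- Every pair of units lies in at most $\log N$ supports. The count is binomial with mean at most $dK/N=O(N^{-1/4})$.
- We have $\|\mathbf B\mathbf B'\|_2\le1$. The summands $\mathbf b_k\mathbf b_k'$ have norm $\theta$ and their sum has mean $da^2\mathbf I$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) bounds the failure probability by $N(eda^2)^{1/\theta}$.

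Let $\mathbf D$ be the off-diagonal part of $\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma$, with columns $\mathbf d_i$. By Markov's inequality and Lemma 4(c), $\|\mathbf D\|_{\mathrm F}^2\le18NT^{-1/4-\gamma/2}$ with probability tending to one.

Average over the $dN$ pairs $(k,i)$ with $b_{ik}\ne0$. By Cauchy–Schwarz and the second event, the average of $(\mathbf b_k'\mathbf d_i)^2$ is at most

$$\frac{\theta\log N\,\|\mathbf D\|_{\mathrm F}^2}{dN}=o(\theta^2a^2),$$

because $\theta a\asymp T^{-1/4-\gamma/4}/\log^3N$. By the first event, the average of $\|\mathbf d_i\|_2^2$ is at most $2\|\mathbf D\|_{\mathrm F}^2/N=o(T^{-1/4})$. Hence all but a vanishing fraction of the pairs satisfy

$$|\mathbf b_k'\mathbf d_i|\le\theta a/4,\qquad\|\mathbf d_i\|_2\le T^{-1/8}.\tag{A.5}$$

The $r$ factors are exchangeable, and $\mathbf X$ and $\boldsymbol\Sigma$ are symmetric functions of them. So with probability tending to one, some pair $(1,i)$ satisfies (A.5). For this $i$,

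$$|\mathbf b_1'\mathbf w_i|\ge a(\theta-a^2)-\theta a/4\ge\theta a/2,\qquad\|\mathbf w_i\|_2\le2T^{-1/8}.$$

The index $i$ can be chosen independently of $\mathbf E^-$. Since $\|\mathbf b_1\|_2\le1$,

$$S_i=b_{i1}\frac{\mathbf b_1'\mathbf w_i}{\|\mathbf w_i\|_2}\,\frac{\|\mathbf g_1\|_2^2}{\sqrt T}+O_p(1).$$

The leading term is at least of order $\theta a^2T^{5/8}\asymp T^{1/8-3\beta}/\log^4N$, which dominates $\log N$. The power tends to one, contradicting the conjecture. □

**Proof of Proposition 1.** For an integer $k$, let $n=2^k$, $d=(k+1)^3$ and $N=d(k+1)n$. Let $\mathbf H$ be the symmetric orthogonal $2\times2$ Hadamard matrix, and put $\mathbf U_j=\mathbf H^{\otimes j}\otimes\mathbf I_2^{\otimes(k-j)}$ for $0\le j\le k$.

Let $\mathbf C$ have row blocks $0,\dots,k$ and column blocks $1,\dots,k$. Its block $(j,j)$ is $\mathbf I_n$, its block $(j-1,j)$ is $-\mathbf U_{j-1}\mathbf U_j$, and all other blocks are zero. Each row has at most three nonzero entries. Take $\mathbf B=\mathbf 1_d\otimes\mathbf C$.

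With $\mathbf P=\mathbf 1_d\mathbf 1_d'/d$,

$$\boldsymbol\Sigma^{-1}=(\mathbf I-\mathbf P)\otimes\mathbf I+\mathbf P\otimes(\mathbf I+d\,\mathbf C\mathbf C')^{-1}.$$

Block $(j,l)$ of $\mathbf C\mathbf C'$ is $\Gamma_{jl}\mathbf U_j\mathbf U_l$, where $\boldsymbol\Gamma$ is the Laplacian of the path on $\{0,\dots,k\}$. Hence block $(0,k)$ of $(\mathbf I+d\,\mathbf C\mathbf C')^{-1}$ is $g\mathbf U_k$, with $g=[(\mathbf I+d\boldsymbol\Gamma)^{-1}]_{0k}$. The null space of $\boldsymbol\Gamma$ consists of the constant vectors, and its other eigenvalues are at least $4/(k+1)^2$. Therefore

$$g\ge\frac1{k+1}-\frac{(k+1)^2}{4d}=\frac{3}{4(k+1)}.$$

Let $\boldsymbol\Xi=\mathbf P\otimes\boldsymbol\Xi_0$, where the only nonzero block of $\boldsymbol\Xi_0$ is $\mathbf U_k$ in position $(0,k)$. Then

$$\langle\boldsymbol\Sigma^{-1},\boldsymbol\Xi\rangle=ng,\quad\|\boldsymbol\Xi\|_{\max}\le n^{-1/2},\quad\|\boldsymbol\Xi\|_2=1,\quad\|\boldsymbol\Xi\|_{\mathrm F}^2=n.$$

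If $\|\boldsymbol\Omega\|_1\le N^{3/2-\varepsilon}$, then $\langle\boldsymbol\Omega,\boldsymbol\Xi\rangle=o(n/k)$.

Let $\nu_j$ be the eigenvalues of $\boldsymbol\Sigma^{1/2}\boldsymbol\Omega\boldsymbol\Sigma^{1/2}$, and let $\xi_j$ be the diagonal entries of $\boldsymbol\Sigma^{-1/2}\boldsymbol\Xi\boldsymbol\Sigma^{-1/2}$ in the corresponding eigenbasis. For large $k$,

$$\sum_j(1-\nu_j)\xi_j\ge\frac n{2(k+1)},\qquad|\xi_j|\le1,\qquad\sum_j\xi_j^2\le n.$$

For $|w|\le1$, the function $\psi(z)=\min\{z^2,|z|\}$ satisfies $\psi(z)\ge zw-w^2$. Taking $w=\xi_j/\{4(k+1)\}$ gives $\sum_j\psi(\nu_j-1)\ge n/\{16(k+1)^2\}$. By Lemma 4(a), $\mathcal L(\boldsymbol\Omega)\ge1/\{64(k+1)^6\}$, and $k\le\log_2N$. □

**Proof of Theorem 5.** We may take $N$ large. Let $\mathcal K_\pm=\{k:\alpha_k>a\pm\varepsilon\}$. Let $\mathbf B_\pm$ contain the corresponding columns, and let $\mathbf C_\pm$ be the $T\times N$ common component they generate. Since $\sum_k\|\mathbf b_k\|_1\le LN$, we have $|\mathcal K_+|\le LN^{1-a-\varepsilon}$. Also,

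$$\|\boldsymbol\Sigma-\mathbf B_-\mathbf B_-'\|_{\mathrm{row}}\le L+LN^{a-\varepsilon}\le N^a.\tag{A.6}$$

The columns of $\mathbf X$, $\mathbf C_\pm$ and $\mathbf X-\mathbf C_-$, together with the factors in $\mathcal K_+$, form $O(N)$ Gaussian series with bounded variances. By Bernstein's inequality, with probability $1-O(1/N)$, all their sample second moments and cross moments are within $C_0/m^2$ of their expectations. We work on this event.

By (A.6), $\mathbf R=\mathbf X-\mathbf C_-$ is feasible. Hence $\widehat H(a)\le H(a-\varepsilon)+C_0/m^2$.

Conversely, every feasible $\mathbf R$ satisfies

$$T^{-1/2}\|\mathbf R\mathbf b_k\|_2\le N^{a/2}\|\mathbf b_k\|_2+C_0^{1/2}m^{-1}\|\mathbf b_k\|_1.$$

Sum over $\mathcal K_+$ and use $\sum_{k\in\mathcal K_+}\|\mathbf b_k\|_2\le L(|\mathcal K_+|N)^{1/2}$. This gives $\langle\mathbf R,\mathbf C_+\rangle\lesssim NT(N^{-\varepsilon/2}+m^{-1})$. Therefore

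$$\frac{\|\mathbf X-\mathbf R\|_{\mathrm F}^2}{NT}\ge\frac{2\langle\mathbf X-\mathbf R,\mathbf C_+\rangle-\|\mathbf C_+\|_{\mathrm F}^2}{NT}\ge H(a+\varepsilon)-\Delta.$$

For $\Lambda(a)$, let $\boldsymbol\Pi$ project on the eigenvectors of $\boldsymbol\Sigma$ with eigenvalues above $N^a$. Its rank is at most $2L^2N^{1-a}$. The first inequality in (A.6) gives

$$N\Lambda(a)=\operatorname{tr}\boldsymbol\Pi\boldsymbol\Sigma\le NH(a-\varepsilon)+O(N^{1-\varepsilon}).$$

The matrix $(\mathbf I-\boldsymbol\Pi)\mathbf B_+\mathbf B_+'(\mathbf I-\boldsymbol\Pi)$ has rank at most $|\mathcal K_+|$ and norm at most $N^a$. Thus

$$N\Lambda(a)\ge\operatorname{tr}\boldsymbol\Pi\mathbf B_+\mathbf B_+'\ge NH(a+\varepsilon)-LN^{1-\varepsilon}.\qquad\square$$

## B Related Lemmas and their Proofs

**Lemma 2.** *Fix $\mathbf Z\succeq\mathbf I$, and define $\mathbf y(\mathbf x)$ and $\mathbf J(\mathbf x)$ as in Section 3.2. Then $\mathbf y$ is Lipschitz, its Jacobian equals $\mathbf J$ almost everywhere, and $\mathbf 0\preceq\mathbf J\preceq\mathbf I$. Moreover, $\mathbf u=\mathbf x-\mathbf Z\mathbf y$ satisfies $y_iu_i=\kappa|u_i|$ for all $i$.*

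*Proof.* The optimality conditions say that $u_i=0$ when $|y_i|<\kappa$, and that $u_iy_i\ge0$ otherwise. This is the last claim.

For two inputs $\mathbf x$ and $\tilde{\mathbf x}$, it implies $(\mathbf u-\tilde{\mathbf u})'(\mathbf y-\tilde{\mathbf y})\ge0$. Hence $\|\mathbf y-\tilde{\mathbf y}\|_{\mathbf Z}^2\le(\mathbf x-\tilde{\mathbf x})'(\mathbf y-\tilde{\mathbf y})$, so $\mathbf y$ is 1-Lipschitz.

Partition $\mathbb R^N$ according to the set $U$ and the signs of the clipped coordinates. On each of these finitely many pieces, $\mathbf y_{U^c}$ is constant and $\mathbf y_U=\mathbf Z_{UU}^{-1}(\mathbf x_U-\mathbf Z_{UU^c}\mathbf y_{U^c})$. Two Lipschitz maps that agree on a measurable set have the same Jacobian almost everywhere on it. Finally, $\mathbf Z_{UU}\succeq\mathbf I$. □

**Lemma 3.** *For every $\mathbf V\in\mathcal Z$ and every sample, $\sum_t\langle\mathbf G_t,\mathbf Z_t-\mathbf V\rangle\lesssim NT\kappa^2/m$.*

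*Proof.* We use the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11). If the regularizer $R\ge0$ is $\sigma$-strongly convex in some norm, and the linear losses have dual norm at most $D$, then the regret against $\mathbf V$ is at most $R(\mathbf V)+TD^2/\sigma$.

For $1<p\le2$, the regularizer in (4) is $\eta(p-1)$-strongly convex in $\|\cdot\|_{(p)}$, and $p-1\ge1/(2\log N)$. The dual exponent is $2\log N$. Since $\mathbf G_t$ has $N^2$ entries bounded by $1+\kappa^2$, we may take $D=e(1+\kappa^2)$. The regret is therefore at most

$$\frac{\eta(Nm)^2}2+\frac{2e^2(1+\kappa^2)^2T\log N}{\eta}\lesssim\kappa^2Nm(T\log N)^{1/2}=\frac{NT\kappa^2}m.\qquad\square$$

**Lemma 4.** *Let $\varphi(\nu)=\nu-1-\log\nu$ and $\psi(z)=\min\{z^2,|z|\}$.*

*(a) For all $\nu>0$, $\varphi(\nu)\ge\psi(\nu-1)/4$. For $m\ge2$ and $\nu\ge1/m$, $\varphi(\nu)\le4(\log m)\psi(\nu-1)$.*

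*(b) If $m\ge2$, $\boldsymbol\Omega\succeq\mathbf I/m$ and $\boldsymbol\Sigma\succeq\mathbf I$, then for every positive definite $\mathbf V$,*

$$N\mathcal L(\boldsymbol\Omega)\le4(\log m)\big\{5\|\mathbf V^{1/2}(\boldsymbol\Omega-\boldsymbol\Sigma^{-1})\boldsymbol\Sigma^{1/2}\|_{\mathrm F}^2+N\mathcal J(\mathbf V)\big\}.$$

*(c) Let $\widetilde{\boldsymbol\Sigma}$ be $\boldsymbol\Omega^{-1}$ with its eigenvalues clipped to $[1,3]$. If $\mathbf I\preceq\boldsymbol\Sigma\preceq3\mathbf I$, then $\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\mathrm F}^2\le18N\mathcal L(\boldsymbol\Omega)$.*

*Proof.* (a) Since $\varphi(\nu)=\int_1^\nu(z-1)z^{-1}dz$,

$$\frac{(\nu-1)^2}{2\max\{1,\nu\}}\le\varphi(\nu)\le\frac{(\nu-1)^2}{2\min\{1,\nu\}}.$$

This gives the lower bound everywhere, and the upper bound on $[1/2,2]$. For $\nu>2$, use $\varphi(\nu)\le\nu-1$. For $1/m\le\nu<1/2$, use $\varphi(\nu)\le\log m$ and $\psi(\nu-1)\ge1/4$.

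(b) Let $\mathbf D=\mathbf V^{1/2}(\boldsymbol\Omega-\boldsymbol\Sigma^{-1})\boldsymbol\Sigma^{1/2}$. Take the polar decomposition $\boldsymbol\Sigma^{1/2}\mathbf V^{-1/2}=\mathbf O\mathbf Q$, with $\mathbf O$ orthogonal and $\mathbf Q$ positive definite. Then $\|\mathbf Q-\mathbf I\|_{\mathrm F}^2\le\|\mathbf Q-\mathbf Q^{-1}\|_{\mathrm F}^2=N\mathcal J(\mathbf V)$, and

$$\mathbf V^{1/2}(\boldsymbol\Omega\boldsymbol\Sigma-\mathbf I)\mathbf V^{-1/2}=\mathbf D\mathbf O+\mathbf D\mathbf O(\mathbf Q-\mathbf I).$$

The eigenvalues $\nu_j$ of $\boldsymbol\Omega\boldsymbol\Sigma$ are real and at least $1/m$. Triangularize the left-hand side in an orthonormal basis and read off the diagonal. This gives $\nu_j-1=a_j+c_j$, where

$$\sum_ja_j^2\le\|\mathbf D\|_{\mathrm F}^2,\qquad\sum_j|c_j|\le\|\mathbf D\|_{\mathrm F}\|\mathbf Q-\mathbf I\|_{\mathrm F}.$$

Distinguishing $|a_j|\ge|c_j|$ from the opposite case shows that $\psi(a_j+c_j)\le4a_j^2+2|c_j|$. Hence $\sum_j\psi(\nu_j-1)\le5\|\mathbf D\|_{\mathrm F}^2+N\mathcal J(\mathbf V)$. Now apply (a) to $N\mathcal L(\boldsymbol\Omega)=\sum_j\varphi(\nu_j)$.

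(c) The function $h(\mathbf S)=\operatorname{tr}\boldsymbol\Omega\mathbf S-\log\det\boldsymbol\Omega\mathbf S-N$ is nonnegative, and it is $(1/9)$-strongly convex on $\{\mathbf I\preceq\mathbf S\preceq3\mathbf I\}$. Its gradient at $\widetilde{\boldsymbol\Sigma}$ is $\boldsymbol\Omega-\widetilde{\boldsymbol\Sigma}^{-1}$, which is diagonal in an eigenbasis of $\boldsymbol\Omega$. A diagonal entry is positive only where $\widetilde{\boldsymbol\Sigma}$ has eigenvalue 1, and negative only where it has eigenvalue 3. Its inner product with $\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma}$ is therefore nonnegative. Strong convexity gives $h(\boldsymbol\Sigma)\ge\|\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma}\|_{\mathrm F}^2/18$. □
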